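# Scalable Multi-Agent Exploration: When the Global Entropy Is a Local Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable multi-agent reinforcement learning (MARL) with general utilities assumes that the team's objective is an average of functions of local occupancy measures. The entropy of the global state occupancy measure, a standard example of a general utility, is not of this form. We study when it can be brought into this form. Suppose that neighborhoods contain at most $D$ agents and that each agent responds to its neighborhood with probability at most $\eta$ per step. If $\eta\le 1/(576D^2)$, an average of concave local utilities approximates the entropy per agent to any accuracy, uniformly over graphs and localized policies. If $\eta\ge 8/(D-1)^2$, no function of the local state occupancy measures can do so, although correlations decay exponentially for all $\eta<1/D$. For agents with arbitrary individual dynamics that interact at rate $\eta$, the worst-case irreducible error is $\gamma^{\Theta(1/\eta)}$, where $\gamma$ is the discount factor. With no restriction on the coupling, a bounded-degree graph family admits local approximation if and only if it is hyperfinite.

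## 1 INTRODUCTION

In *reinforcement learning with general utilities*, the objective is a nonlinear function of the occupancy measure. A basic example is pure exploration, where one maximizes the entropy of the visited states [2]. For a team, the global occupancy measure has exponentially many entries. The works [1, 3] therefore take the objective to be an average of local utilities, each depending on one marginal. Under this hypothesis and a spatial decay condition, Ying, Ding, Koppel and Lavaei [1] give a policy gradient method that uses only local communication.

However, the global entropy, which is one of the motivating examples in [1], is not an average of local utilities. Summing the agents' individual entropies ignores the redundancy between them. Zamboni, Mutti and Restelli [4] compare the joint entropy with such surrogates, but their general bounds leave a factor of the order of the team size.

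This raises the question of whether local occupancy measures of a large but fixed radius determine how well the whole team explores. Our contributions are as follows:

- We show that the critical coupling strength is of order $D^{-2}$. Below it, local conditional entropies approximate the global entropy on every graph. Above it, two policies can have identical local occupancy measures and entropies that differ by $\Omega(n)$, where $n$ is the number of agents. In particular, the spatial decay condition of [1] is not sufficient.
- For weakly interacting agents with arbitrary individual dynamics, we prove upper and lower bounds of the form $\gamma^{\Theta(1/\eta)}$ on the part of the entropy that no radius can capture.
- For unrestricted coupling, we prove that local approximation is possible exactly on hyperfinite graph families. On lattices, radius $r$ gives error $\mathcal O(1/r)$.

The main technical step is a decay bound for *conditional* mutual information. Related Gibbs properties are classical for high-noise lattice automata [5] and for short times [6], and entropy is known to be local for strongly mixing Gibbs measures on tree-like graphs [7]. The closest results are those of Zhang and Gopalakrishnan. They prove conditional decay for high-temperature Gibbs measures under single-site noise [8], and for Gibbs measures under near-identity circuits, with a threshold that depends on the graph and the circuit depth [9]. Our initial laws are less general, being products. In exchange, our first threshold holds for all times and all alphabets, and its order in $D$ is optimal.

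We borrow ordered conditional approximations from [10], the exchange of two copies on a cluster from [11], and a square-root estimate familiar from decoding thresholds [12]. These tools alone give a threshold of order $D^{-4}$; Lemma 2 is what yields $D^{-2}$. Our counterexamples are quantitative finite versions of the Ornstein–Weiss map [13] and of linear automata on nonamenable groups [14].

### 1.1 Notations

Logarithms are in base 2. We write $H$ for entropy, $I$ for mutual information, $\operatorname{TV}$ for total variation distance, and $h$ for the binary entropy function. For a vector $x$ and an index set $B$, let $x_B=(x_j)_{j\in B}$. The *weight* of a tree is the product of its edge weights.

## 2 PROBLEM FORMULATION

The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of a connected graph $\mathcal G$ of maximum degree at most $\Delta$. Let $\mathcal N_i^r$ be the ball of radius $r$ around $i$. We use the model of [1] with finite interaction range and independent initial states.

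**Spaces.** Agent $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$, with $|\mathcal S_i|\le q$. The initial distribution is $\xi=\prod_i\xi_i$.

**Transitions and Policies.** For integers $\ell,\kappa\ge0$,
$$\mathbb P(s'|s,a)=\prod_i\mathbb P_i\big(s_i'\,|\,s_{\mathcal N_i^\ell},a_{\mathcal N_i^\ell}\big),\qquad \pi(a|s)=\prod_i\pi^i\big(a_i\,|\,s_{\mathcal N_i^\kappa}\big).$$
We assume $m:=\kappa+\ell\ge1$ and put $D:=\max_i|\mathcal N_i^m|$.

**Global Utility.** Fix $\gamma\in(0,1)$. Let $\tau$ be independent of the trajectory, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Its entropy is $h_\gamma:=h(\gamma)/(1-\gamma)$. The law $d^\pi$ of $X:=s^\tau$ is the global state occupancy measure, and the exploration objective is
$$F(\pi):=\frac1nH(X).$$

**Local Utility.** The *radius-$r$ occupancy measures* are the marginals of $d^\pi$ on the balls $\mathcal N_i^r$. With $\mathcal P_i^r:=\{j\in\mathcal N_i^r:j<i\}$, the *truncated entropy* is
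$$F_r(\pi):=\frac1n\sum_{i\in\mathcal N}H\big(X_i\,|\,X_{\mathcal P_i^r}\big).$$
The $i$-th term is a concave function of one radius-$r$ occupancy measure. The chain rule gives $F_r\ge F$, and our task is to bound $F_r-F$ independently of $n$.

## 3 Truncated Entropy and Decay of Conditional Information

### 3.1 Coupling Assumptions

Let $M_{ij}$ be the largest change of $\mathbb P_i$ in total variation caused by changing $(s_j,a_j)$. The spatial decay condition of [1] is
$$\max_i\sum_je^{\beta\operatorname{dist}(i,j)}M_{ij}\le\rho<1/\gamma.\tag{1}$$
We consider two alternative conditions, each with a parameter $\eta\in(0,1)$.

**Assumption 1.** There are distributions $\nu_i$ such that $\mathbb P_i(\cdot|s,a)\ge(1-\eta)\nu_i$ for all $i,s,a$.

**Assumption 2.** There are kernels $\bar{\mathbb P}_i$ and $\bar\pi^i$ such that, for all $i,s,a$,
$$\mathbb P_i(\cdot|s,a)\ge(1-\eta)\bar{\mathbb P}_i(\cdot|s_i,a_i),\qquad \pi^i(\cdot|s)\ge(1-\eta)\bar\pi^i(\cdot|s_i).$$

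Assumption 1 allows every localized policy. If $q\rho<1$, it follows from (1) with $\eta=q\rho$, since each of the at most $q$ transition probabilities varies by at most $\rho$. Assumption 2 lets an agent remember and control its own state freely, and restricts only its interaction with others.

Draw an arc $i\to j$, for $j\ne i$, if $\mathbb P_i$ or $\pi^i$ depends on $(s_j,a_j)$. We call the system *feedforward* if these arcs form no directed cycle.

### 3.2 Removing the Random Time

The measure $d^\pi$ can have long-range correlations even for independent agents, because all agents share $\tau$. The first lemma shows that this costs little. Let $v_K:=\min_i|\mathcal N_i^K|$ and
$$\delta_t(K):=\max I\big(s_i^t;s_C^t\,|\,s_B^t\big),$$
where the maximum is over agents $i$ and disjoint sets $B,C\subset\mathcal N\setminus\{i\}$ with $C\cap\mathcal N_i^K=\emptyset$.

**Lemma 1.** *If $K\ge1$ and $r\ge5K$, then $F_r(\pi)-F(\pi)\le\mathbb E[\delta_\tau(K)]+h_\gamma/v_K$.*

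*Proof.* Choose a maximal set of centers at pairwise distance greater than $2K$. Their $K$-balls are disjoint, so there are at most $n/v_K$ centers. Assign each agent $i$ to a center $c$ within distance $2K$, and put
$$B_i=\{j<i:j\in\mathcal N_c^{3K}\},\qquad C_i=\{j<i\}\setminus B_i.$$
Then $B_i\subset\mathcal P_i^r$ and $C_i\cap\mathcal N_i^K=\emptyset$. Hence
$$H(X_i|X_{\mathcal P_i^r})\le H(X_i|X_{B_i})=H(X_i|X_{<i},\tau)+I(X_i;X_{C_i}|X_{B_i},\tau)+I(X_i;\tau|X_{B_i}).$$
The first terms sum to $H(X|\tau)\le H(X)$. Each second term is at most $\mathbb E[\delta_\tau(K)]$. By the chain rule, the third terms of the agents assigned to $c$ sum to at most $I(X_{\mathcal N_c^{3K}};\tau)\le h_\gamma$. ∎

### 3.3 Activation Systems

We treat both assumptions through one abstraction.

**Definition 1.** A *$(D,p)$-activation system* consists of the following.

- A finite loopless directed graph on a set $V$, with all in-degrees and out-degrees at most $D$.
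- Independent finite-valued variables $Z=(Z_v)_{v\in V}$. Each $Z_v$ determines a bit $\omega_v$ with $\Pr(\omega_v=1)\le p$. We call $v$ *active* if $\omega_v=1$.
- Outputs $Y_v=Y_v(Z)$, each taking at most $q$ values, such that $Y_v(z)=Y_v(\tilde z)$ whenever $\tilde z$ agrees with $z$ on the history of $v$ in $z$.

Here the *history* of $v$ is the smallest set that contains $v$ and all out-neighbors of its active members.

Fix $B\subset V$, and let $Z,Z'$ be conditionally independent copies given $Y_B$. Their joint law is
$$\mathbf P(z,z')=\frac{\Pr(Z=z)\Pr(Z=z')}{\Pr(Y_B=Y_B(z))}\,\mathbf 1\{Y_B(z)=Y_B(z')\}.\tag{2}$$
A vertex is *open* if it is active in at least one copy, and *closed* otherwise.

Because the copies are dependent, the direct estimate charges only $2\sqrt p$ per open vertex. The next lemma recovers the full factor $2p$ for vertices that have no open in-neighbor.

**Lemma 2.** *Let $W\subset V$, and let $T$ be the set of vertices of $W$ with no in-neighbor in $W$. Then*
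$$\mathbf P(\text{all of }W\text{ is open and all in-neighbors of }T\text{ are closed})\le(2p)^{|T|}(2\sqrt p)^{|W\setminus T|}.$$

*Proof.* Fix $S\subset T$ and $E\subset W\setminus S$. Let $\mathcal Q$ be the event that all in-neighbors of $S$ are inactive. We first show that
$$\mathbf P\big(Z,Z'\in\mathcal Q,\ \omega_S\equiv1,\ \omega'_S\equiv0,\ \omega'_E\equiv1\big)\le p^{|S|+|E|}.\tag{3}$$

The in-neighbors of $S$ lie outside $W$, so $\mathcal Q$ and $\omega_E$ depend only on $Z_{V\setminus S}$. On $\mathcal Q$, the history of a vertex outside $S$ avoids $S$, so $Y_{B\setminus S}$ is a function of $Z_{V\setminus S}$. On $\{\omega_S\equiv0\}$, the vector $Y_{B\cap S}$ is a function of $Z_S$. Since $Z_S$ and $Z_{V\setminus S}$ are independent, whenever the left side below is positive we have
$$\begin{aligned}\Pr(\mathcal Q,\omega_S\equiv0,\omega_E\equiv1\,|\,Y_B=y)&\le\Pr(\omega_E\equiv1\,|\,\mathcal Q,\omega_S\equiv0,Y_B=y)\\&=\Pr(\omega_E\equiv1\,|\,\mathcal Q,Y_{B\setminus S}=y_{B\setminus S})=:\psi(y_{B\setminus S}).\end{aligned}$$
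Set $\psi=0$ where it is undefined. By (2) and the same independence, the left side of (3) is at most
$$\mathbb E\big[\mathbf 1\{\omega_S\equiv1\}\,\mathbf 1_{\mathcal Q}\,\psi(Y_{B\setminus S})\big]=\Pr(\omega_S\equiv1)\Pr(\mathcal Q,\omega_E\equiv1)\le p^{|S|+|E|}.$$
This proves (3).

On the event in the lemma, $W\setminus T$ splits into a set $L$ active in $Z$ and a set $L'$ active in $Z'$. Fix one of the $2^{|W\setminus T|}$ splittings. Since (2) is symmetric, we may assume $|L'|\ge|W\setminus T|/2$. Next fix one of the $2^{|T|}$ values of $S=\{u\in T:\omega'_u=0\}$. The vertices of $S$ are open, so $\omega_S\equiv1$. Applying (3) with $E=(T\setminus S)\cup L'$ bounds each case by $p^{|T|+|W\setminus T|/2}$. Summing over the cases completes the proof. ∎

We also need a standard counting bound. If the edge weights at every vertex of a graph sum to at most $\Lambda$, then the $j$-edge subtrees through a given vertex have total weight at most
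$$\frac{(j+1)^{j-1}}{j!}\Lambda^j\le(e\Lambda)^j.\tag{4}$$
Indeed, each such subtree has $j!$ labelings of its other vertices. There are $(j+1)^{j-1}$ labeled trees, and the embeddings of each have total weight at most $\Lambda^j$.

**Proposition 1.** *In a $(D,p)$-activation system, let $\alpha=2$ if the directed graph is acyclic and $\alpha=3$ otherwise. Suppose that $\phi:=12Dp^{1/\alpha}\le1/2$. Let $k\ge1$ be an integer, $v\in V$, and $B,C\subset V\setminus\{v\}$. If every vertex of $C$ has undirected distance greater than $2k$ from $v$, then*
$$I(Y_v;Y_C\,|\,Y_B)\le g(\phi^k),\qquad\text{where } g(\epsilon):=\epsilon\log q+h(\epsilon).$$

*Proof.* Sample $(Z,Z')$ from (2). Keep each arc whose tail is open and forget the directions. Let $\mathcal K$ be the component of $v$ in the resulting graph. We first show that
$$\mathbf P(\mathcal K\cap C\ne\emptyset)\le\phi^k.\tag{5}$$

Define a weighted *link graph* on $V$. Vertices joined by an arc are linked with weight $c_1=2p^{1/\alpha}$. Other pairs with a common out-neighbor are linked with weight $c_2=2p^{2/\alpha}\le c_1$. With $x=Dp^{1/\alpha}\le1/24$, the weights at a vertex sum to at most
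$$\Lambda=2Dc_1+D^2c_2=4x+2x^2,$$
and $e\Lambda\le12x=\phi$.

Suppose that $\mathcal K$ meets $C$, and let $W$ be its set of open vertices. Every kept arc has an open tail, so $W$ is connected in the link graph. Also, $W$ contains $v$ or an in-neighbor of $v$, and the same holds for some vertex of $C$. Each link spans distance at most 2. Thus $2k<2(|W|-1)+2$, that is, $|W|\ge k+1$.

Fix such a set $W$. If it is the open set of $\mathcal K$, then all in-neighbors of $W$ outside $W$ are closed, and Lemma 2 applies. We claim that $W$ has a spanning tree $\mathcal T$ in the link graph with
$$(2p)^{|T|}(2\sqrt p)^{|W\setminus T|}\le c_2\cdot\operatorname{weight}(\mathcal T).\tag{6}$$

If $\alpha=2$, join each vertex of $W\setminus T$ to one of its in-neighbors in $W$. By acyclicity, this gives a forest with $|T|$ components and $|W\setminus T|$ links of weight $c_1=2\sqrt p$. Complete it to a tree with $|T|-1$ links, each of weight at least $c_2=2p$. This gives (6).

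If $\alpha=3$, split $W$ into its components under the links given by arcs. Span each component by such links, and complete the forest to a tree. The right side of (6) is then at least the product of $c_2c_1^{j-1}=2^jp^{(j+1)/3}$ over the components, where $j$ denotes the component size. A singleton lies in $T$ and contributes $2p\le c_2$ to the left side. A component with $j\ge2$ contributes at most $2^jp^{j/2}\le2^jp^{(j+1)/3}$. So (6) holds again.

The tree passes through $v$ or one of its in-neighbors. By (4) and (6),
$$\mathbf P(\mathcal K\cap C\ne\emptyset)\le(D+1)c_2\sum_{j\ge k}\phi^j\le8x^2\phi^k\le\phi^k,$$
which is (5).

Now exchange $Z$ and $Z'$ on $\mathcal K$. The open set does not change, so this map is an involution. In either copy, the history of a vertex lies in that vertex's component. The map therefore exchanges the outputs on $\mathcal K$ and fixes all other outputs. It preserves the numerator of (2) and the common value of $Y_B$, and hence it preserves $\mathbf P$.

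When $\mathcal K\cap C=\emptyset$, the map sends $(Y_v,Y_B,Y_C)$ to $(Y'_v,Y_B,Y_C)$. By (5), the laws of these triples are within $\phi^k$ in total variation. They have the same marginal on $O=(Y_B,Y_C)$. Maximal coupling conditionally on $O$ thus gives variables $U,U'$ with
$$(U,O)\sim(Y_v,O),\qquad(U',O)\sim(Y_v',O),\qquad\Pr(U\ne U')\le\phi^k\le1/2.$$
Since $H(Y_v'|O)=H(Y_v|Y_B)$, Fano's inequality yields
$$I(Y_v;Y_C|Y_B)=H(U'|O)-H(U|O)\le H(U'|U)\le g(\phi^k).\qquad∎$$

## 4 APPROXIMATION ANALYSIS

We first give the guarantees that hold on every graph.

**Theorem 1.** *Let $k\ge1$ be an integer, $K=2mk$, and $r\ge5K$.*

***(I)*** *Under Assumption 1 with $\eta\le1/(576D^2)$, every localized policy satisfies*
$$0\le F_r(\pi)-F(\pi)\le g\big((12D\sqrt\eta)^k\big)+\frac{h_\gamma}{v_K}.$$

***(II)*** *Under Assumption 2, let $\alpha=2$ for a feedforward system and $\alpha=3$ otherwise. Then*
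$$0\le F_r(\pi)-F(\pi)\le g(2^{-k})+\frac{h_\gamma}{v_K}+\gamma^{t_*}\log q,\qquad t_*:=\frac1{2\eta(24D)^\alpha}.$$

*Proof.* Each kernel constrained by an assumption is a mixture of its lower-bounding kernel, with weight $1-\eta$, and a residual kernel, with weight $\eta$. An independent coin selects between the two at each use. We realize every use of a kernel by an independent random table that lists an output for each input.

For part (I), fix $t$ and take $V=\mathcal N\times\{0,\dots,t\}$. Draw arcs $(i,u)\to(j,u-1)$ for $u\ge1$ and $j\in\mathcal N_i^m$. Let $Z_{(i,u)}$ contain the coin and tables used to generate $s_i^u$ and $a_i^u$, and put $Y_{(i,u)}=s_i^u$. A vertex is active if its coin selects the residual kernel. Vertices at time 0 are inactive.

The output of an inactive vertex depends only on its own data. That of an active vertex depends also on the outputs and policy tables of its out-neighbors. This is therefore an acyclic $(D,\eta)$-activation system. An arc moves at most distance $m$ in $\mathcal G$, so Proposition 1 gives $\delta_t(K)\le g((12D\sqrt\eta)^k)$ for every $t$. Lemma 1 finishes the proof of (I).

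For part (II), fix $t\le t_*$ and take $V=\mathcal N$, with the arcs of Section 3.1. Let $Z_i$ contain $s_i^0$ and all coins and tables of agent $i$ for the first $t$ steps, and put $Y_i=s_i^t$. Agent $i$ is active if any of its $2t$ coins selects a residual kernel. This has probability at most $2\eta t\le(24D)^{-\alpha}$.

By induction on time, the data on a history determine the trajectories of all its members. Proposition 1 therefore applies with $p=(24D)^{-\alpha}$ and gives $\delta_t(K)\le g(2^{-k})$. For $t>t_*$ we use $\delta_t(K)\le\log q$. Since $\Pr(\tau>t_*)\le\gamma^{t_*}$, Lemma 1 gives the claim. ∎

Either $v_K\ge K+1$, or $n\le K$ and $F_r=F$. Thus the error in part (I) vanishes as $r\to\infty$, uniformly in $n$.

Under Assumption 1, a history extends $j$ steps into the past with probability at most $(\eta D)^j$. Correlations therefore decay exponentially whenever $\eta<1/D$. The next theorem shows that the stronger requirement in part (I) is nevertheless necessary, as is a residual term in part (II). It uses regular bipartite graphs of large girth, which exist for every degree (take bipartite covers of the graphs in [15]).

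**Theorem 2.** *Let $\mathcal G$ be a $\Delta$-regular bipartite graph with $\Delta\ge3$ and girth greater than $2r+3$. Let $\ell=1$ and $\kappa=0$, so that $D=\Delta+1$. In each case below, there are an MDP on $\mathcal G$ and policies $\pi,\tilde\pi$ with identical radius-$r$ occupancy measures and the stated properties.*

***(I)*** *For every $\eta\in[8/\Delta^2,1)$: Assumption 1 holds, $q=2^{\Delta-1}+1$, and*
$$F(\tilde\pi)-F(\pi)\ge\frac{3\gamma}{\Delta^2}-\frac1n.$$

***(II)*** *For every $\eta\in(0,1)$: Assumption 2 holds, the system is feedforward, $\log q=\mathcal O(\Delta+\log(1/\eta))$, and*
$$F(\tilde\pi)-F(\pi)\ge\frac3{\Delta^2}\,\gamma^{2+20/(\eta\Delta^2)}.$$

*Proof.* Call the two sides of $\mathcal G$ *sources* and *sensors*, and give the sources independent uniform bits $z_j$. The *reading* $\partial_iz$ of sensor $i$ is the vector of its neighbors' bits modulo the all-ones vector. It lies in a vector space of dimension $\Delta-1$ over $\mathbb F_2$.

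Select a set $A$ of sensors by including each independently with probability $p$. Under the law $\mu_p$, the sensors in $A$ display their readings and the others display $\bot$. Under $\tilde\mu_p$, the sensors in $A$ display independent uniform values instead.

These laws agree on every ball of radius $r$. Indeed, by the girth condition, the edges at the sensors of such a ball form a forest. Root each tree at a source. Any prescribed readings can then be realized by assigning bits outward from the roots. The map from $z$ to these readings is linear and onto, so the readings are jointly uniform.

Globally, $A$ is visible in the display, and the readings have entropy at most the number of sources adjacent to $A$. Therefore
$$H(\tilde\mu_p)-H(\mu_p)\ge\frac n2\,u(p),\qquad u(p):=(\Delta-1)p-1+(1-p)^\Delta.$$
At $p_0=8/\Delta^2$, the Bonferroni inequality gives
$$\frac{u(p_0)}{p_0}\ge\binom\Delta2p_0\Big(1-\frac{(\Delta-2)p_0}3\Big)-1\ge\frac83\cdot\frac23-1=\frac79.$$
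Since $u$ is convex and $u(0)=0$, it follows that
$$H(\tilde\mu_p)-H(\mu_p)\ge3n/\Delta^2\quad\text{for all }p\in[8/\Delta^2,1].\tag{7}$$

In both MDPs, a sensor has the actions *keep* and *scramble*. The policy $\pi$ always keeps, and $\tilde\pi$ always scrambles.

For part (I), each source draws a fresh bit at every step. A sensor moves to $\bot$ with probability $1-\eta$. Otherwise it moves to its reading of the current bits if it keeps, and to a uniform value if it scrambles. The initial law $\xi$ consists of uniform bits and an independent sample of $\tilde\mu_\eta$.

Under $\tilde\pi$, the state has law $\xi$ at all times. Under $\pi$, at every $t\ge1$, it consists of uniform bits and an independent sample of $\mu_\eta$. The local occupancy measures thus agree. Conditioning on whether $\tau=0$ lowers entropy by at most one bit, so (7) gives the stated gap.

For part (II), let $t_0=\lceil20/(\eta\Delta^2)\rceil$. Every agent carries a clock that counts from 0 to $t_0+1$ and then stops. Sources start with uniform bits, and sensors start at $\bot$. The dynamics have three phases.

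- While the clock is below $t_0$, sources hold their bits. A sensor at $\bot$ records its reading with probability $\eta$ per step, and then holds it.
- When the clock equals $t_0$, sources reset their bits to 0. A sensor with a record keeps it or replaces it by a uniform value, according to its action.
- Afterwards, the state is frozen.

Assumption 2 holds with $\bar{\mathbb P}_i$ the kernel that never records. All arcs go from sensors to sources, so the system is feedforward.

The two policies give the same state law at times $t\le t_0$. At later times the sensors have laws $\mu_p$ and $\tilde\mu_p$, where
$$p=1-(1-\eta)^{t_0}\ge1-e^{-20/\Delta^2}\ge8/\Delta^2.$$
The last inequality holds by concavity, since $1-e^{-20y}\ge8y$ at $y=0$ and $y=1/9$. The local occupancy measures agree again. As the clock is part of the state,
$$n\big(F(\tilde\pi)-F(\pi)\big)=\gamma^{t_0+1}\big(H(\tilde\mu_p)-H(\mu_p)\big),$$
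and (7) completes the proof. ∎

Any function of the radius-$r$ occupancy measures errs by at least half the gap on one of the two policies. Hence the critical coupling under Assumption 1 is $\Theta(D^{-2})$. Under Assumption 2, with $\Delta$ and $\gamma$ fixed and alphabets of the size used above, the worst-case irreducible error is $\gamma^{\Theta(1/\eta)}$ as $\eta\to0$. For feedforward systems the exponent is $\Theta(1/(\eta\Delta^2))$, with absolute constants.

Both examples are compatible with (1). The first has $\rho=\eta(1+\Delta e^\beta)$, which tends to 0 when $\eta=8/\Delta^2$ and $\Delta\to\infty$. The second has $\rho=1+\eta\Delta e^\beta$, which is below $1/\gamma$ for small $\eta$.

We now drop the coupling assumptions. A graph family is *hyperfinite* [16] if, for every $\epsilon>0$, there is a $k$ such that each member can be split into components of at most $k$ vertices by deleting at most $\epsilon n$ vertices.

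**Theorem 3.** *Let $\mathfrak G$ be a family of connected graphs of degree at most $\Delta$, where $\Delta\ge2$.*

***(I)*** *If $\mathfrak G$ is hyperfinite, then for fixed $q,m,\gamma$ we have $F_r-F\to0$ as $r\to\infty$, uniformly over graphs in $\mathfrak G$, MDPs, and localized policies.*

***(II)*** *Otherwise, there are $q$ and $c>0$, depending only on $\mathfrak G$, with the following property. For every $r$, some graph in $\mathfrak G$ carries an MDP with $\ell=0$ and two policies with $\kappa=1$ whose radius-$r$ occupancy measures are all uniform, and for which $F(\tilde\pi)-F(\pi)\ge c\gamma$.*

*Proof.* For part (I), suppose that deleting a set $\Gamma$ of at most $\epsilon n$ agents leaves components $U_1,\dots,U_J$ of diameter at most $r$. If $\Gamma=\emptyset$, then $F_r=F$. Otherwise, connectivity gives $J\le\Delta|\Gamma|$. The chain rule within each component gives
$$nF_r\le|\Gamma|\log q+\sum_jH(X_{U_j})\le|\Gamma|\log q+\sum_jH(X_{U_j}|\tau)+\Delta|\Gamma|h_\gamma.$$

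Let $\Gamma_t$ be the set of agents within distance $mt$ of $\Gamma$. The state $s_i^t$ is a function of the independent randomness of the agents in $\mathcal N_i^{mt}$. For $i\in U_j\setminus\Gamma_t$, this ball lies in $U_j$. The vectors $s^t_{U_j\setminus\Gamma_t}$ are therefore independent, and
$$\sum_jH(s_{U_j}^t)\le H(s^t)+(|\Gamma_t|-|\Gamma|)\log q.$$
Averaging over $t$ and using $H(X|\tau)\le H(X)$, we obtain
$$F_r-F\le\epsilon\Delta h_\gamma+\log q\cdot\mathbb E\Big[\min\big\{1,\epsilon\max_i|\mathcal N_i^{m\tau}|\big\}\Big].\tag{8}$$
Since $|\mathcal N_i^{mt}|\le\Delta^{mt+1}$, dominated convergence shows that (8) tends to 0 uniformly as $\epsilon\to0$.

For part (II), choose $\epsilon$ for which hyperfiniteness fails, with $1/\epsilon$ an integer. Let $k\ge\max\{\Delta^{r+1},8/(\gamma\epsilon)\}$, and take a graph that cannot be split with parameters $(\epsilon,k)$. In particular, $n>k$. For $A\subset U\subset\mathcal N$, let $N_U[A]$ consist of $A$ and its neighbors in $U$.

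Start with $U=\mathcal N$. While some nonempty $A\subset U$ has $|A|\le k$ and $|N_U[A]|\le(1+\epsilon/2)|A|$, mark $N_U[A]\setminus A$ and remove $N_U[A]$ from $U$. At most $\epsilon n/2$ vertices get marked. Deleting these and the final $U$ leaves components of size at most $k$. Thus the final $U$ satisfies $|U|>\epsilon n/2$ and
$$|N_U[A]|>(1+\epsilon/2)|A|\quad\text{for all }A\subset U\text{ with }1\le|A|\le k.\tag{9}$$

Choose an integer $b'\ge1$ with $\sum_{j\ge1}(e\Delta^22^{-b'})^j\le\epsilon/10$, and put $b=4b'/\epsilon$. Give each agent $b$ input bits. For $i\in U$, let $L_i$ be an independent, uniformly random linear map from the bits of $N_U[\{i\}]$ to $\mathbb F_2^{b+b'}$.

Call a nonempty $A\subset U$ *dependent* if $\sum_{i\in A}y_i^\top L_i=0$ for some vectors $y_i$ that are all nonzero. For fixed such vectors, the sum is a uniform linear functional of the bits of $N_U[A]$. By (9), a set with $|A|\le k$ is dependent with probability at most
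$$2^{(b+b')|A|}\cdot2^{-(b+2b')|A|}=2^{-b'|A|}.$$

Join agents at distance at most 2; this graph has degree at most $\Delta^2$. The components of a dependent set in this graph use disjoint input bits, so each is dependent. By (4), a given vertex lies in at most $(e\Delta^2)^j$ connected sets of size $j$. It therefore lies in a dependent set of size at most $k$ with probability at most $\epsilon/10$.

Fix maps for which at most $\epsilon|U|/10$ vertices lie in such sets, and let $U'$ be the rest of $U$. On uniform input bits, the outputs of any $k$ or fewer agents of $U'$ are jointly uniform. However, all outputs on $U'$ together have entropy at most $b|U|$. Their deficit from the uniform law is at least
$$b|U|\big[(1+\epsilon/4)(1-\epsilon/10)-1\big]\ge b|U|\epsilon/8\ge\epsilon n/4.$$

In the MDP, each agent's state contains $b$ bits that are redrawn at every step. An agent in $U'$ also stores its previous action, an element of $\mathbb F_2^{b+b'}$. Thus $q=2^{2b+b'}$. The initial state is uniform. Under $\tilde\pi$, actions are uniform. Under $\pi$, agent $i\in U'$ plays $L_i$ applied to the current bits.

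A radius-$r$ ball has at most $k$ agents, so all radius-$r$ occupancy measures are uniform under both policies. Conditioning on whether $\tau=0$ gives
$$F(\tilde\pi)-F(\pi)\ge\gamma\epsilon/4-1/n\ge\gamma\epsilon/8.\qquad∎$$

For boxes in a lattice of fixed dimension, deleting evenly spaced hyperplanes gives $\epsilon=\mathcal O(1/r)$, so (8) is $\mathcal O(1/r)$. In part (II), the transitions do not couple the agents at all, and (1) holds with $\rho=1$ for every $\beta$. We close with two remarks.

**Remark 1 (Optimization).** Suppose that $F_r-F\le\epsilon$ on a policy class. Then any $\epsilon'$-maximizer of $F_r$ in that class is an $(\epsilon+\epsilon')$-maximizer of $F$. At a positive marginal, the gradient of the $i$-th local utility is $-\log d^\pi(s_i|s_{\mathcal P_i^r})$. This is its shadow reward in the sense of [1], and it involves only the agent's radius-$r$ neighborhood.

Above the threshold, even exact optimization of $F_r$ can fail. In Theorem 2(I), every policy leaves each sensor at $\bot$ with probability $1-\eta$. Hence $F\le F_r\le H(\xi)/n$, with equality for $\tilde\pi$. The policy $\pi$ is then also a global maximizer of $F_r$, although it loses $\Omega(n)$ bits.

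**Remark 2 (State-Action Measures).** Fixing each policy of Theorem 2 inside the transition kernel gives two MDPs with a single action. Their local state-action occupancy measures coincide. The lower bounds thus also apply to utilities of local state-action occupancy measures that do not depend on the unknown transitions.

## 5 CONCLUSIONS

We studied when the entropy of the global occupancy measure can be replaced by local utilities. On general graphs, this requires coupling of order $D^{-2}$, a factor $D$ below the level that guarantees correlation decay. Weakly interacting agents with arbitrary individual dynamics leave a worst-case error of $\gamma^{\Theta(1/\eta)}$. Without a restriction on the coupling, hyperfiniteness is necessary and sufficient.

Three questions remain open. Under Assumption 2 with feedback cycles, the powers of $D$ in our upper and lower exponents differ (3 versus 2). The sharpness of $D^{-2}$ uses about one bit of state per incident edge, and the threshold for a fixed alphabet may be larger. Finally, our positive results assume finite interaction range, whereas (1) allows exponential tails.
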